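\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\tD}{\widetilde D}
\newcommand{\tF}{\widetilde F}
\newcommand{\tL}{\widetilde L}
\newcommand{\tom}{\widetilde\omega}
\newcommand{\uD}{\underline D}
\newcommand{\hK}{\widehat K}
\newcommand{\hz}{\hat z}
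\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}

\title{On the Sample Complexity of Relatively Weakly Convex Minimization with Sampled Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distance generating function of a Bregman method is an expectation, the geometry has to be sampled along with the objective. For nonsmooth, relatively weakly convex problems of this kind, Jiang, Bi and Zhang proved an $\cO(\eps^{-4})$ iteration bound, provided that every minibatch bounds the true distance from below with relative error $\cO(\eps^2)$. We show that a fixed relative error suffices, and that it is needed only at one pair of points at a time. Under this condition, a centroid method finds an $\eps$-stationary point in $\R^d$ from $\widetilde\cO(d\eps^{-4})$ samples in total. If the models have only $p$-th moments, $1<p\le2$, the bound is $\widetilde\cO(d\eps^{-(3p-2)/(p-1)})$. We prove a lower bound that matches the number of sampled models up to one logarithmic factor, for every $p$ and every $d\ge2$. Under uniform versions of our assumptions, a simple proximal method attains the optimal dimension-free complexity $\cO(\eps^{-4})$.
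\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the stochastic composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+r(x),
\end{equation}
in which neither the loss $f$ nor the regularizer $r$ has to be smooth or convex. The structure we use is relative weak convexity: adding a multiple of a distance generating function $\omega$, called the \emph{kernel} below, makes $F$ convex. The kernel defines the Bregman distance and, for small $\lambda>0$, the proximal point of $x$:
\[
D(y,x):=\omega(y)-\omega(x)-\ip{\nabla\omega(x)}{y-x},\qquad
\hat x:=\argmin_y\Big\{F(y)+\frac1\lambda D(y,x)\Big\}.
\]

\begin{definition}[Bregman Stationarity Measure \citep{zhanghe}]
Let $S_\lambda(x):=\lambda^{-2}\big(D(\hat x,x)+D(x,\hat x)\big)$. A random point $x$ is an expected $\eps$-stationary point if $\E[S_\lambda(x)]\le\eps^2$.
\end{definition}

If $\omega$ can be evaluated exactly, model-based methods find such a point from $\cO(\eps^{-4})$ samples \citep{zhanghe,jbz}. This dimension-free rate cannot be improved, even for the Euclidean kernel \citep{arjevani,lipan}. \citet{jbz} introduced a more general setting, where $\omega=\E[\tom(\cdot;\xi)]$ is also available only through samples. Their method, SBMM, averages a stochastic model $\tF_x$ of $F$ and a sampled distance $\tD$ over a minibatch $\B_k$ of size $m$, and sets
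\begin{equation}\label{eq:sbmm}
x^{k+1}=\argmin_y\Big\{\tF_{x^k}(y;\B_k)+\frac1t\tD(y,x^k;\B_k)\Big\}.
\end{equation}
This step is biased. On the real line, a linear model with random slope $g$ and a kernel $hx^2/2$ give the displacement $-tg/h$, whose mean can be nonzero when $\E g=0$. Theorem 4.1 of \citet{jbz} controls the bias by assumption. It guarantees an expected $\eps$-stationary point after $K=\cO(\eps^{-4})$ iterations if, along the iterates,
\begin{equation}\label{eq:jbz}
\E_k\big[\tD(\hat x^k,x^{k+1};\B_k)\big]\ge c(m)\,\E_k\big[D(\hat x^k,x^{k+1})\big]
\quad\text{with}\quad 1-c(m)=\cO(K^{-1/2}),
\end{equation}
where $\E_k$ conditions on the earlier minibatches.

The sufficient conditions given for \eqref{eq:jbz} ask that $\tD(\cdot,\cdot;\B)\ge(1-\epsilon_m)D$ at all pairs of points simultaneously, surely or with high probability. Suppose that the sampled distance has finite nonzero variance at some pair. Then the central limit theorem forces $\epsilon_m=\Omega(m^{-1/2})$. Verifying \eqref{eq:jbz} in this way therefore takes $m=\Omega(K)$, and the resulting guarantee costs $\Omega(\eps^{-8})$ samples, even in fixed dimension. We show that this accuracy is unnecessary, and we determine the sample complexity when only a constant accuracy is available.

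\subsection{Contributions}

Let $\Delta$ bound the initial objective gap and let $L$ be the relative Lipschitz constant of the models.

\begin{itemize}
\item We replace \eqref{eq:jbz} by a condition that is pointwise and independent of $\eps$. A bounded relative variance of the sampled distance is enough to satisfy it. For arbitrary kernels, and models with $p$-th moments, we give a method with total sample complexity
\[
\widetilde\cO\Big(d\cdot\frac{\Delta}{\lambda\eps^2}\cdot\Big(\frac L\eps\Big)^{\frac p{p-1}}\Big)
\]
(Theorem~\ref{thm:main}). For $p=2$ the dependence on the accuracy is $\eps^{-4}$ up to logarithms, in place of the $\eps^{-8}$ above. This is an oracle complexity result, since the method integrates against log-concave densities.

\item Under uniform versions of the assumptions, still with constant accuracy, we give a method whose subproblems have the form \eqref{eq:sbmm}. It uses one model per step and $\cO(\Delta L^2/(\lambda\eps^4))$ steps. The minibatches for the geometry add only $\widetilde\cO(\eps^{-2})$ samples (Theorem~\ref{thm:lazy}).

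\item We prove lower bounds for all randomized algorithms in every dimension $d\ge2$ (Theorem~\ref{thm:lower}). The number of models is optimal up to one logarithm in the first result, including the factor $d$, and up to a constant in the second. We also show that no uniform bound exists if $p=1$, or if the condition on the geometry is removed.
\end{itemize}

\subsection{Literature Review and Related Work}

\paragraph{Stochastic model-based and Bregman methods.}
The $\eps^{-4}$ analysis of model-based methods is due to \citet{dd}. Bregman versions with an exact kernel appear in \citet{ddm}, \citet{zhanghe} and \citet{jbz}. The last of these is the closest to our work, and it contains the only guarantee we know for \eqref{eq:problem} with a sampled kernel. Our outer loop follows the proximally guided scheme of \citet{dg}. We take truncation of models from \citet{asi} and geometric epoch lengths from \citet{lei}. For Euclidean problems with heavy-tailed noise, the exponent $(3p-2)/(p-1)$ goes back to \citet{zhang20}; see \citet{zhu} for weakly convex objectives.

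\paragraph{Exponential weights and directional noise.}
Playing the mean of an exponential weights distribution, and comparing with a shrunken copy of the domain, is the approach of \citet{hak} to exp-concave losses. Our losses need not be exp-concave with a uniform constant, and our domain is a ball of an unknown distance. Our moment condition is a Bregman analogue of the directional noise conditions studied for Euclidean convex problems by \citet{marsden} and \citet{tyurin}; the latter also use exact centroids. Our condition on the geometry is related to the small-ball conditions of \citet{mendelson}.

\paragraph{Lower bounds.}
The $\eps^{-4}$ lower bounds of \citet{arjevani} and \citet{lipan} use dimensions that grow as $\eps\to0$. In fixed dimension, with the Euclidean kernel and exact values, the dependence on $\Delta$ can be polylogarithmic \citep{liuwu}. Our bound is linear in $\Delta$ already in the plane. It adapts the packing argument of \citet{hm} for the hyperbolic plane, developed further by \citet{cb}, to the Hessian metric of a kernel. As in \citet{arjevani}, the oracle is informative only with small probability.

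\subsection{Notation}

We write $\uD(x,y):=\min\{D(x,y),D(y,x)\}$, $s_\pm:=\max\{\pm s,0\}$ and $p':=p/(p-1)$. The Bregman distance of $\tom(\cdot;\xi)$ is $\tD(\cdot,\cdot;\xi)$, and its average over an i.i.d.\ minibatch $\B$ is $\tD(\cdot,\cdot;\B)$. The integral of $h$ under a probability measure $\pi$ is $\pi[h]$, and $|K|$ is the volume of $K\subset\R^d$. The norm $\|\cdot\|$ is Euclidean, and $\widetilde\cO$ suppresses logarithms.

\section{Centroid Method with Sampled Bregman Distances}\label{sec:centroid}

Algorithms access the problem through two kinds of calls, each of which draws a fresh sample $\xi$. A \emph{kernel call} returns the function $\tom(\cdot;\xi)$. A \emph{model call} at $x$ returns $\tom(\cdot;\xi)$ together with the composite model $\tF_x(\cdot;\xi)=\widetilde f_x(\cdot;\xi)+r(\cdot)$. Thus one iteration of \eqref{eq:sbmm} makes $m$ model calls.

\subsection{Preliminaries and Assumptions}

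The first assumption is the basic setting of \citet[Assumption 4.1]{jbz}.

\begin{assumption}\label{as:basic}
The functions $F$, $\tF_x(y;\xi)$ and $\tom(x;\xi)$ are real-valued, jointly measurable and integrable in $\xi$, and $F(x^0)-\inf F\le\Delta$. There are $\rho,\tau>0$ such that the following hold for all $x,y$.
\begin{enumerate}[label=\textbf{A(\arabic*):},leftmargin=*]
\item \textbf{Unbiased kernel.} Almost surely $\tom(\cdot;\xi)$ is differentiable and $1$-strongly convex. Moreover $\E\,\tom(x;\xi)=\omega(x)$ and $\E\,\nabla\tom(x;\xi)=\nabla\omega(x)$.
\item \textbf{One-sided accuracy.} $\E\,\tF_x(x;\xi)=F(x)$ and $\E\,\tF_x(y;\xi)\le F(y)+\tau\uD(x,y)$.
\item \textbf{Relative weak convexity.} Almost surely $\tF_x(\cdot;\xi)+\rho\,\tom(\cdot;\xi)$ is convex.
\end{enumerate}
\end{assumption}

Let $M_x(y;\xi):=\tF_x(y;\xi)-\tF_x(x;\xi)$ be the centered model. The next two assumptions each involve only one fixed pair of points at a time.

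\begin{assumption}[Pointwise Relative Lipschitz Continuity]\label{as:lip}
There are $p\in(1,2]$ and $L>0$ such that $\big(\E[M_x(y;\xi)_-^p]\big)^{1/p}\le L\sqrt{\uD(x,y)}$ for all $x,y$.
\end{assumption}

\begin{assumption}[Pointwise Lower Bound on the Sampled Distance]\label{as:geo}
There are an integer $\nu\ge1$ and a constant $c\in(\lambda(\rho+\tau),1]$ such that a minibatch $\B$ of size $\nu$ satisfies
\[
\inf_{x\ne y}\ \E\Big[\min\Big\{\frac{\tD(y,x;\B)}{D(y,x)},1\Big\}\Big]\ge c .
\]
\end{assumption}

For the usual choice $\lambda=1/(2(\rho+\tau))$, the value $c=3/4$ serves for every $\eps$.

\begin{remark}[Sufficient conditions for Assumption~\ref{as:geo}]
If $\operatorname{Var}\tD(y,x;\xi)\le VD(y,x)^2$ for all $x,y$, the assumption holds with $c=1-\frac12\sqrt{V/\nu}$ for large enough $\nu$. Indeed, $\E\min\{X,1\}=1-\frac12\E|X-1|$ when $\E X=1$. If $\tD(\cdot,\cdot;\B)\ge(1-\epsilon_m)D$ everywhere on an event $\mathcal G_m$, as in \citet[Remark 4.2]{jbz}, one may take $\nu=m$ and $c=(1-\epsilon_m)\Prob(\mathcal G_m)$ for a single fixed $m$. We compare with these sufficient conditions because \eqref{eq:jbz} itself refers to the iterates of SBMM.

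The pointwise condition is strictly weaker. On $\R$, let $\tom''$ equal $1$ or $99$ on each interval $[j,j+1)$ according to independent fair coins. Then $V\le1$, but for every batch size the infimum of $\tD/D$ is almost surely $1/50$.
\end{remark}

\begin{remark}[Sufficient conditions for Assumption~\ref{as:lip}]\label{rem:holder}
\citet[Assumption 4.2]{jbz} require the samplewise bound
\begin{equation}\label{eq:samplewise}
-M_x(y;\xi)\le\tL(x;\xi)\sqrt{\min\{\tD(x,y;\xi),\tD(y,x;\xi)\}}\quad\text{for all }y,
\qquad \|\tL(x;\cdot)\|_{L^q}\le L_0,
\end{equation}
with $q=2$. Suppose that $\|\tD(y,x;\cdot)\|_{L^s}\le\kappa D(y,x)$ for all $x,y$, which always holds with $s=\kappa=1$. H\"older's inequality then gives the bound in Assumption~\ref{as:lip} with $L=L_0\sqrt\kappa$ and $1/p=\max\{1/q+1/(2s),1/2\}$. So $p=2$ if $\tL$ is bounded, if $\tD/D$ is bounded, or if $(q,s)=(4,2)$. The case $q=s=2$ gives $p=4/3$ and the rate $\eps^{-6}$. Only $(q,s)=(2,1)$ is left out, and Theorem~\ref{thm:lower}(c) shows that it admits no bound for fixed $c<1$.
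\end{remark}

Multiplying $F$ and its models by $\lambda$ leaves $\hat x$ unchanged. It replaces $\lambda$ by $1$ and multiplies each of $\rho,\tau,L,\Delta,\eps$ by $\lambda$. We state theorems for general $\lambda$, and \emph{we take $\lambda=1$ in all algorithms, lemmas and proofs}. We then write $S=S_1$ and $\bar\rho=\rho+\tau$, and set
\begin{equation}\label{eq:par1}
\begin{gathered}
\sigma=\frac{c-\bar\rho}4,\qquad \mu=1-\sigma,\qquad \eta=\frac\eps3,\qquad R=\frac{L^2}{16\sigma^2},\\
T=\Big\lceil\frac{\Delta}{\sigma\eta^2}\Big\rceil,\qquad
\delta=\frac{\sigma\eta^2}{10RT},\qquad
m(\alpha)=\nu\Big\lceil\frac{\log(1/\alpha)}{2\sigma^2}\Big\rceil .
\end{gathered}
\end{equation}

\subsection{Algorithm SBC}

Algorithm~\ref{alg:sbc} runs $T$ epochs. An epoch starts from an anchor $z$, maintains a log-concave distribution on a sampled Bregman ball around $z$, and queries the model at the centroid. Its parameters are
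\begin{equation}\label{eq:par2}
B=\frac{\eta^2}{\sigma}\Big(\frac{L}{\sigma\eta}\Big)^{p'},\quad
\zeta=\frac{\sigma}{10^4},\quad \beta=\frac\zeta B,\quad
\Lambda=d\log\frac{32}{\sigma\delta^2},\quad
n=\Big\lceil\frac{4\Lambda}{\beta\sigma\eta^2}\Big\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{Sampled Bregman Centroid (SBC) method}\label{alg:sbc}
\textbf{Input:} $z^0=x^0$ and the parameters \eqref{eq:par1}, \eqref{eq:par2}.
\begin{algorithmic}[1]
\For{$j=0,\dots,T-1$}
\State Set $z=z^j$ and draw a minibatch $\B_0$ of $m(e^{-\Lambda})$ kernels.
\State Let $\pi_1$ be uniform on $\hK=\{y:\tD(y,z;\B_0)\le R/\delta\}$.
\For{$k=1,\dots,n$}
\State Let $x^k$ be the mean of $\pi_k$. Draw a minibatch $\B_k$ of $m(\delta/n)$ kernels.
\State Set $u_k=\tD(\cdot,z;\B_k)$, $b_k=\tD(\cdot,x^k;\B_k)$ and $U_k=\pi_k[\min\{\beta u_k,1\}]$.
\If{$U_k\le\zeta$} \Comment{model round}
\State Make a model call at $x^k$ and set $A_k=\max\{M_{x^k}(\cdot;\xi_k)+\rho\tD(\cdot,x^k;\xi_k),-B\}$.
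\State Set $h_k=A_k+(1-2\sigma)(u_k-b_k)+\sigma u_k$ and $w^k=x^k$.
\Else \Comment{kernel round}
\State Set $h_k=\sigma u_k$ and $w^k=z$.
\EndIf
\State Set $Z_k=\pi_k[e^{-\beta h_k/3}]$ and $\pi_{k+1}=Z_k^{-1}e^{-\beta h_k/3}\pi_k$.
\EndFor
\State Set $z^{j+1}=w^{\bar k}$ with $\bar k$ uniform on $\{1,\dots,n\}$.
\EndFor
\end{algorithmic}
\textbf{Return} $z^{\bar\jmath}$ with $\bar\jmath$ uniform on $\{0,\dots,T-1\}$.
\end{algorithm}

The function $u_k-b_k$ is the linearization of $u_k$ at $x^k$. Hence $h_k$ is convex and $\pi_k$ is log-concave. The negative multiple of $b_k$ cancels the amount by which the convexified model overestimates $F$. Since $x^k$ is chosen before $\B_k$ is drawn, this cancellation needs only a pointwise comparison of $\tD$ with $D$. A kernel round occurs when the sampled distance is too large for its linearization to be used safely.

\subsection{Convergence Analysis}

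The following theorem is our main result. Let $\ell:=\log\big(e\Delta L^2/(\lambda\eps^4)\big)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:basic}, \ref{as:lip} and~\ref{as:geo} hold, and let $0<\eps\le\min\{L,\sqrt{\Delta/\lambda}\}$. Then Algorithm~\ref{alg:sbc} returns an expected $\eps$-stationary point. It makes at most
\begin{equation}\label{eq:main}
Tn=\cO\Big(d\cdot\frac{\Delta}{\lambda\eps^2}\cdot\Big(\frac L\eps\Big)^{\frac p{p-1}}\cdot\ell\Big)
\end{equation}
model calls and $\cO\big(\nu(\ell+\log d)\,Tn\big)$ kernel calls. The implied constants depend only on $p$ and $c-\lambda(\rho+\tau)$.
\end{theorem}

No smoothness constant or condition number of the kernel enters the bound, even logarithmically. The proof, in Appendix~\ref{app:centroid}, rests on three lemmas about an epoch with a fixed anchor $z$. They assume the hypotheses of the theorem. The first compares the sampled ball with the true ball $K:=\{y:D(y,z)\le R\}$.

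\begin{lemma}\label{lem:ball}
With probability at least $1-5\delta$,
\begin{equation}\label{eq:ball}
\hz\in K\cap\hK,\qquad |K\cap\hK|\ge\tfrac12|K|,\qquad |\hK|\le\Big(\frac{16}{\sigma\delta}\Big)^d|K| .
\end{equation}
\end{lemma}

The second bounds the normalizing constant. In a model round, the term $\sigma u_k$ pays for the fluctuations of the other two terms of $h_k$. Let $\E_k$ now denote expectation given everything up to and including $\B_k$, and put $\chi_k:=\pi_k\{y:b_k(y)<\sigma D(y,x^k)\}$.

\begin{lemma}\label{lem:step}
In a kernel round, $Z_k\le1-\sigma\zeta/6$. In a model round, $\E_kZ_k\le1+11\zeta(\beta\sigma\eta^2+\chi_k)$.
\end{lemma}

Together they give descent of $F$ outside a rare event. That event has to be excluded, because we have no useful bound on $F$ there.

\begin{lemma}\label{lem:epoch}
Let $z^+$ be the next anchor. There is a $\{0,1\}$-valued variable $I$, determined by the epoch, such that
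\begin{equation}\label{eq:epoch}
\Prob(I=0)\le6\delta,\qquad \E\big[I\,(F(z^+)-F(z))\big]\le-\sigma S(z)+4\sigma\eta^2 .
\end{equation}
\end{lemma}

The stationarity measure is bounded by $R$ everywhere, so the excluded events cost little, and summing \eqref{eq:epoch} gives the theorem. The next section obtains \eqref{eq:epoch} from proximal steps.

\section{Model-Based Minimization with Frozen Bregman Distances}\label{sec:lazy}

When the two pointwise assumptions hold uniformly, one minibatch of kernels can serve for a whole epoch. This removes the integrals, the factor $d$ and the logarithm from \eqref{eq:main}.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{as:unif}
There are $L>0$, an integer $\nu\ge1$ and $c\in(\lambda(\rho+\tau),1]$ such that:
\begin{enumerate}[label=\textbf{A(\arabic*):},leftmargin=*]
\item For every $x$, the variable $L_*(x;\xi):=\sup_{y\ne x}M_x(y;\xi)_-/\sqrt{\uD(x,y)}$ satisfies $\E L_*^2\le L^2$.
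\item A minibatch $\B$ of size $\nu$ satisfies $\E\big[\inf_{x\ne y}\min\{\tD(y,x;\B)/D(y,x),1\}\big]\ge c$.
\end{enumerate}
\end{assumption}

This implies Assumption~\ref{as:lip} with $p=2$, and Assumption~\ref{as:geo}.

\begin{remark}[Finite sums and quadratic kernels]
Suppose that \eqref{eq:samplewise} holds. If the kernel is drawn uniformly from $N$ functions, then $\tD\le ND$, and A(1) holds with $L^2=NL_0^2$. If $\tom(x;\xi)=\frac12x^\top H_\xi x$ and $\tL\le L_0$, then $\tD\le\operatorname{tr}((\E H_\xi)^{-1}H_\xi)D$, and A(1) holds with $L^2=dL_0^2$. In both cases the law of large numbers gives A(2) for any fixed $c<1$, with a finite $\nu$ independent of $\eps$. For these kernels no separate assumption on the geometry is needed.
\end{remark}

\subsection{Algorithm FBMM}

In Algorithm~\ref{alg:fbmm}, the distance with the large weight $1/t$ is independent of the current model. The kernel that arrives with the model is used only to make the subproblem convex.

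\begin{algorithm}[ht]
\caption{Frozen Bregman Model-based Minimization (FBMM)}\label{alg:fbmm}
\textbf{Input:} $z^0=x^0$, the parameters \eqref{eq:par1}, $t=9c\sigma\eta^2/L^2$ and $q=1/(1+t\mu)$.
\begin{algorithmic}[1]
\For{$j=0,\dots,T-1$}
\State Draw a minibatch $\B$ of $m(\delta)$ kernels, and $J$ with $\Prob(J=k)=(1-q)q^k$, $k\ge0$. Set $y^0=z^j$.
\For{$k=0,\dots,J-1$}
\State Make a model call at $y^k$ and set
\[
y^{k+1}=\argmin_y\Big\{\tF_{y^k}(y;\xi_k)+\rho\tD(y,y^k;\xi_k)+\frac1t\tD(y,y^k;\B)\Big\}.
\]
\EndFor
\State Set $z^{j+1}=y^J$.
\EndFor
\end{algorithmic}
\textbf{Return} $z^{\bar\jmath}$ with $\bar\jmath$ uniform on $\{0,\dots,T-1\}$.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:lazy}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:unif} hold, and let $0<\eps\le\min\{L,\sqrt{\Delta/\lambda}\}$. Then Algorithm~\ref{alg:fbmm} returns an expected $\eps$-stationary point. It makes
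\[
\cO\Big(\frac{\Delta L^2}{\lambda\eps^4}\Big)\ \text{model calls in expectation}
\qquad\text{and}\qquad
\cO\Big(\frac{\nu\Delta\ell}{\lambda\eps^2}\Big)\ \text{kernel calls}.
\]
The implied constants depend only on $c-\lambda(\rho+\tau)$.
\end{theorem}

The proof is in Appendix~\ref{app:lazy}. The leading term has the order that \citet[Theorem 3.1(a)]{jbz} obtain with an exact kernel, and the batch size $\nu$ affects only the lower-order term.

\section{Lower Bounds}\label{sec:lower}

We now allow arbitrary randomized algorithms, with unlimited computation. In the next theorem, kernel calls are free and $\omega$ may be known. All its instances satisfy $\tD(\cdot,\cdot;\xi)\ge cD$ surely, so Assumptions~\ref{as:geo} and~\ref{as:unif}.A(2) hold with $\nu=1$.

\begin{theorem}\label{thm:lower}
Let $p\in(1,2]$ and $\lambda(\rho+\tau)<c<1$. There is $c_0>0$, depending only on $p,c,\lambda\rho,\lambda\tau$, with the following property. Let $d\ge2$ and $0<\eps\le c_0\min\{L,\sqrt{\Delta/\lambda}\}$. Consider the instances on $\R^d$ that satisfy Assumption~\ref{as:basic}, the bound $\tD\ge cD$, and the condition named below. If an algorithm returns an expected $\eps$-stationary point on all of them, then the supremum $\mathcal N$ of its expected number of model calls satisfies:
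\begin{enumerate}[label=(\alph*)]
\item \textbf{Under Assumption~\ref{as:lip}:} $\displaystyle\mathcal N\ge c_0\,d\cdot\frac{\Delta}{\lambda\eps^2}\cdot\Big(\frac L\eps\Big)^{\frac p{p-1}}$.
\item \textbf{Under Assumption~\ref{as:unif}:} $\displaystyle\mathcal N\ge c_0\frac{\Delta L^2}{\lambda\eps^4}$.
\item \textbf{Under \eqref{eq:samplewise} with $q=2$ and $L_0=L$:} $\mathcal N=\infty$.
\end{enumerate}
\end{theorem}

The instances for (a) also satisfy \eqref{eq:samplewise} with $1/q=1/p-1/2$. So the factor $d$ is not caused by our pointwise form of the Lipschitz condition.

The proof, in Appendix~\ref{app:lower}, uses the planar construction below. Its kernel is a finite-valued version of $-\log(1-\|x\|^2)$. In this geometry, an objective gap of order $k$ can hide the stationary points at any one of $e^{\Omega(k)}$ locations. We write $\|v\|_x^2=\ip{\nabla^2\omega_0(x)v}{v}$, with dual norm $\|\cdot\|_x^*$.

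\begin{lemma}\label{lem:plane}
For every $\gamma\in(0,1/20]$ there are a smooth, $1$-strongly convex $\omega_0:\R^2\to\R$ and smooth functions $f_\theta:\R^2\to\R$, indexed by unit vectors $\theta$, such that for all $x,v$:
\begin{enumerate}[label=(\roman*)]
\item $|\nabla^3\omega_0(x)[v,v,v]|\le2\|v\|_x^3$, that is, $\omega_0$ is self-concordant;
\item $\|\nabla f_\theta(x)\|_x^*\le3$ and $|\ip{\nabla^2f_\theta(x)v}{v}|\le9\|v\|_x^2$;
\item $f_\theta(0)-\inf f_\theta\le\log(3/\gamma)$;
\item $\|\nabla f_\theta(x)\|_x^*\ge1/50$ whenever $\|x-\theta\|\ge20\sqrt\gamma$.
\end{enumerate}
\end{lemma}

Finally, some condition on the sampled geometry is necessary, even on the real line and with a constant $\tL$.

\begin{proposition}\label{prop:necessary}
Let $d=1$, $\lambda(\rho+\tau)<1$ and $0<\eps\le\frac16\min\{L,\sqrt{\Delta/\lambda}\}$. No algorithm with a fixed finite budget of calls returns an expected $\eps$-stationary point on all instances that satisfy Assumption~\ref{as:basic} and \eqref{eq:samplewise} with $\tL\equiv L$.
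\end{proposition}

\section{Conclusion}

A sampled Bregman distance need only retain a fixed fraction of the true distance at each pair of points. Under this condition, the number of models needed for $\eps$-stationarity is of order $d\Delta L^{p'}/(\lambda\eps^{2+p'})$, up to one logarithm, in every dimension $d\ge2$. Under uniform conditions, freezing the sampled distance gives the optimal dimension-free rate. We do not know whether the logarithm in \eqref{eq:main} is necessary, whether the factor $\nu$ in the kernel calls of SBC can be moved to a lower-order term, or whether proximal steps alone can attain Theorem~\ref{thm:main}.

\appendix

\section{Properties of Bregman Distances and Log-Concave Measures}\label{app:prelim}

Recall that $\lambda=1$ and $\bar\rho+4\sigma=c\le1$. We use the three-point inequality \citep{ct} in the following form. Let $\varphi,\psi$ be finite convex functions, with $\psi$ differentiable and with Bregman distance $D_\psi$. A minimizer $x^+$ of $\varphi+\psi$ satisfies $-\nabla\psi(x^+)\in\partial\varphi(x^+)$, and therefore
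\begin{equation}\label{eq:three}
(\varphi+\psi)(y)\ge(\varphi+\psi)(x^+)+D_\psi(y,x^+)\quad\text{for all }y.
\end{equation}
Define $G(z):=F(z)-F(\hz)-\mu D(\hz,z)$.

\begin{lemma}\label{lem:basic}
The function $F+\bar\rho\omega$ is convex. For every $z$ we have $|F(y)-F(z)|\le R$ whenever $D(y,z)\le R$, and
\[
D(\hz,z)\le S(z)\le R,\qquad \sigma S(z)\le G(z)\le R .
\]
\end{lemma}

\begin{proof}
For each $x$, the function $y\mapsto\E\tF_x(y;\xi)+\rho\omega(y)+\tau(\omega(y)-D(y,x))$ is convex, lies below $F+\bar\rho\omega$, and agrees with it at $x$. Hence $F+\bar\rho\omega$ is a supremum of convex functions. One-sided accuracy and Assumption~\ref{as:lip} give $F(x)-F(y)\le\E M_x(y;\xi)_-+\tau\uD(x,y)$, so by symmetry
\begin{equation}\label{eq:cont}
|F(x)-F(y)|\le L\sqrt{\uD(x,y)}+\tau\uD(x,y).
\end{equation}
If $\uD\le R$, the right side is at most $(4\sigma+\tau)R\le R$.

Apply \eqref{eq:three} with $\varphi=F+\bar\rho D(\cdot,z)$ and $\psi=(1-\bar\rho)D(\cdot,z)$ to obtain
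\[
F(z)-F(\hz)\ge D(\hz,z)+(1-\bar\rho)D(z,\hz).
\]
This gives $G(z)\ge\sigma S(z)$. Together with \eqref{eq:cont} it gives $4\sigma S(z)\le F(z)-F(\hz)-\tau D(\hz,z)\le L\sqrt{S(z)}$, so $S(z)\le R$. Finally $G(z)\le F(z)-F(\hz)\le R$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\B$ have size $m(\alpha)$, where $\alpha\in(0,1)$. Under Assumption~\ref{as:geo}, for every fixed $x$ and every fixed compactly supported probability measure $Q$,
\[
\Prob\Big(Q[\tD(\cdot,x;\B)]<(c-\sigma)Q[D(\cdot,x)]\Big)\le\alpha .
\]
Under Assumption~\ref{as:unif}, $\tD(\cdot,\cdot;\B)\ge(c-\sigma)D$ everywhere with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
We may assume $Q[D(\cdot,x)]>0$. Split $\B$ into $m(\alpha)/\nu$ blocks $\B^i$ of size $\nu$. The variables
\[
Q\big[\min\{\tD(\cdot,x;\B^i),D(\cdot,x)\}\big]\big/Q[D(\cdot,x)]
\]
are independent, lie in $[0,1]$ and have mean at least $c$. Their average is at most $Q[\tD(\cdot,x;\B)]/Q[D(\cdot,x)]$. By Hoeffding's inequality it is below $c-\sigma$ with probability at most $e^{-2\sigma^2m(\alpha)/\nu}\le\alpha$. For the second claim, use the variables $\inf_{x\ne y}\min\{\tD(y,x;\B^i)/D(y,x),1\}$.
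\end{proof}

\begin{lemma}\label{lem:logconcave}
Let $\pi$ have a compactly supported log-concave density and mean $x$.
\begin{enumerate}[label=(\alph*)]
\item If $X$ is affine with $\pi[X]=0$ and $\pi[X^2]=1$, then $\pi\{X\ge\frac16\}\ge\frac15$ and $\frac18\le\pi[X_+]=\pi[X_-]\le\frac12$. Moreover $\pi[e^{sX}]\le1+4s^2$ for $|s|\le\frac12$.
\item If $\phi:\R^d\to[-1,\infty)$ is convex and $\phi(x)=0$, then $\pi[e^{-\phi}]\le1+33\,\pi[\phi_-^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The law of $X$ is log-concave with mean $0$ and variance $1$. Such a law has density at most $1$, and satisfies $\Prob(X\ge0)\ge1/e$ and $\Prob(|X|>s)\le e^{1-s}$ \citep[Section 5]{lv}. The first claim follows from $1/e-1/6\ge1/5$. The density bound gives $\E|X|\ge\int_0^{1/2}(1-2s)\,ds=1/4$, and also $\E|X|\le1$. The tail bound gives $\E|X|^k\le e\,k!$, so $\E e^{sX}\le1+s^2/2+e\sum_{k\ge3}|s|^k\le1+4s^2$.

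(b) A subgradient of $\phi$ at $x$ yields $\phi\ge vX$ with $v\ge0$ and $X$ as in (a). Put $v'=\pi[\phi_-]/\pi[X_+]$. Then $v'\le v$ and $v'\le8\pi[\phi_-]$. Since $\phi_+\ge v'X_+$ and $\phi_-\le1$,
\[
e^{-\phi}-1=(e^{\phi_-}-1)+(e^{-\phi_+}-1)\le\phi_-+\phi_-^2-v'X_++\tfrac12(v'X_+)^2 .
\]
The linear terms cancel under $\pi$, and the last term has mean at most $32\pi[\phi_-]^2\le32\pi[\phi_-^2]$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:centroid}}\label{app:centroid}

We first record the effect of truncation. By \eqref{eq:par2}, $B^{1-p}L^p=\sigma^{2p-1}\eta^{2-p}\le\sigma\eta^{2-p}$. Since $s^{p/2}\eta^{2-p}\le s+\eta^2$ for $s\ge0$, Assumption~\ref{as:lip} gives $B^{1-p}\E[M_-^p]\le\sigma(D(y,x)+\eta^2)$ for $M=M_x(y;\xi)$. Consequently
\begin{equation}\label{eq:clip}
\E(M_--B)_+\le\sigma\big(D(y,x)+\eta^2\big),\qquad
\E\big[\min\{M_-,B\}^2\big]\le B\sigma\big(D(y,x)+\eta^2\big).
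\end{equation}
Also $B\ge L^2/\sigma^3$, because $p'\ge2$ and $\eta\le L$. In particular $\sigma B/2\ge R$.

\subsection{Proof of Lemma~\ref{lem:ball}}

\begin{proof}
Translate so that $z=0$. Both $K$ and $\hK$ are convex bodies containing $0$, and $\hz\in K$ by Lemma~\ref{lem:basic}. Markov's inequality gives $\Prob(y\notin\hK)\le\delta$ for each $y\in K$. Hence $\Prob(\hz\notin\hK)\le\delta$ and $\E|K\setminus\hK|\le\delta|K|$. The first two claims of \eqref{eq:ball} thus hold with probability at least $1-3\delta$.

Let $W=K-K\supset K$, and let $\|\cdot\|_W$ be the norm with unit ball $W$. We have $|W|\le\binom{2d}d|K|\le4^d|K|$ \citep{rs}. Put $N=1/(\sigma\delta)\ge1$. If $\|y\|_W>N$, then $y/N\notin K$, and convexity gives $\sigma D(y,0)>\sigma NR=R/\delta$. Since $c-\sigma\ge\sigma$, Lemma~\ref{lem:tail} for a point mass shows that such a $y$ lies in $\hK$ with probability at most $e^{-\Lambda}$. So the shell $H=\{N<\|y\|_W\le3N\}$ satisfies
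\[
\E|\hK\cap H|\le e^{-\Lambda}(12N)^d|K| .
\]

Suppose that $|K\cap\hK|\ge|K|/2$ and $\hK\not\subset4NW$. Then $\hK$ contains a point $w$ with $\|w\|_W=4N$. The set $\frac12w+\frac12(K\cap\hK)$ lies in $\hK\cap H$ and has volume at least $2^{-d-1}|K|$. By Markov's inequality, this situation has probability at most
\[
2e^{-\Lambda}(24N)^d=2(3\delta/4)^d\le2\delta .
\]
When $\hK\subset4NW$ we have $|\hK|\le(16N)^d|K|$, which is the third claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We omit the round index. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
\begin{equation}\label{eq:gain}
\pi[e^{-\beta\sigma u}]\le\pi[e^{-\sigma\min\{\beta u,1\}}]\le1-\sigma U/2 .
\end{equation}
In a kernel round, convexity of the exponential gives $Z\le\frac13(2+\pi[e^{-\beta\sigma u}])\le1-\sigma\zeta/6$.

Consider a model round, so that $U\le\zeta$. The function $l=u-b$ is affine, and $\pi[l]=l(x)=u(x)\ge0$. Write $l=l(x)+vX$ with $v\ge0$ and $X$ as in Lemma~\ref{lem:logconcave}(a). From $u\ge l\ge vX$ we get $U\ge\frac15\min\{\beta v/6,1\}$. As $U<1/5$, this gives $\beta v\le30U\le1/2$. Therefore
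\begin{equation}\label{eq:linear}
\pi[e^{-\beta(1-2\sigma)l}]\le1+4\beta^2v^2\le1+3600\,\zeta U .
\end{equation}
Moreover $b=u-l\le u+vX_-$, so $\pi[\min\{\beta b,1\}]\le U+\beta v/2\le16U$. By the definition of $\chi$,
\[
\pi\big[\min\{\beta\sigma D(\cdot,x),1\}\big]\le16U+\chi .
\]

The function $\phi=\beta A$ is convex and vanishes at $x$, and $\phi_-\le\beta\min\{M_x(\cdot;\xi)_-,B\}\le\zeta$. By \eqref{eq:clip}, for each $y$,
\[
\E_k[\phi_-(y)^2]\le\zeta\min\big\{\zeta,\beta\sigma(D(y,x)+\eta^2)\big\}
\le\zeta\big(\beta\sigma\eta^2+\min\{\beta\sigma D(y,x),1\}\big).
\]
Lemma~\ref{lem:logconcave}(b) now yields
\begin{equation}\label{eq:model}
\E_k\pi[e^{-\beta A}]\le1+33\zeta\big(\beta\sigma\eta^2+16U+\chi\big).
\end{equation}
By convexity of the exponential, $\E_kZ$ is at most the average of the bounds \eqref{eq:gain}, \eqref{eq:linear} and \eqref{eq:model}. The coefficient of $U$ in their sum is $4128\zeta-\sigma/2<0$. Dropping this term proves the claim.
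\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}

\begin{proof}
By strong convexity, $K$ and $\hK$ lie in the Euclidean ball of radius $\sqrt{2R/\delta}$ around $z$. There $F$ and $D$ are bounded, and so is $\E|M_x(y;\xi)|$ by Assumptions~\ref{as:basic} and~\ref{as:lip}. Hence the expectations below are finite.

\emph{The comparator.} Let $I_0$ be the indicator of \eqref{eq:ball}. When $I_0=1$, let $Q$ be uniform on $(1-\delta)\hz+\delta(K\cap\hK)$, a subset of $K\cap\hK$. This measure depends only on $z$ and $\B_0$, and
\[
\KL(Q\|\pi_1)=\log\frac{|\hK|}{\delta^d|K\cap\hK|}\le\Lambda .
\]
By Lemma~\ref{lem:basic}, the function $\Phi=F+\mu D(\cdot,z)$ is convex, and $\Phi-F(z)\in[-R,2R]$ on $K$. Thus
\begin{equation}\label{eq:comparator}
Q[\Phi]\le\Phi(\hz)+3\delta R=F(z)-G(z)+3\delta R .
\end{equation}
For $k\ge1$, let $I_k=1$ if $I_{k-1}=1$ and $Q[b_k]\ge(c-\sigma)Q[D(\cdot,x^k)]$, and let $I_k=0$ otherwise. The objects $Q,\pi_k,x^k$ are determined before $\B_k$ is drawn. Lemmas~\ref{lem:tail} and~\ref{lem:ball} therefore give
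\[
\E[I_{k-1}-I_k]\le\delta/n,\qquad \E\chi_k\le\delta/n,\qquad \Prob(I_k=0)\le6\delta .
\]

\emph{One round.} When $I_0=1$, define
\[
Y_k:=\frac3\beta\big(\KL(Q\|\pi_k)-\KL(Q\|\pi_{k+1})\big)=-Q[h_k]-\frac3\beta\log Z_k\ \ge\ -Q[h_k]+\frac3\beta(1-Z_k).
\]
We claim that, on the event $I_k=1$,
\begin{equation}\label{eq:round}
\E_kY_k\ge F(w^k)-Q[F]-\mu Q[u_k]-2\sigma\eta^2-33B\chi_k .
\end{equation}
In a kernel round, Lemma~\ref{lem:step} gives $Y_k\ge-\sigma Q[u_k]+\sigma B/2$. This implies \eqref{eq:round}, because $\sigma\le\mu$ and $\sigma B/2\ge R\ge F(z)-Q[F]$.

In a model round, one-sided accuracy and the first bound in \eqref{eq:clip} give
\[
\E_kA_k(y)\le F(y)-F(x^k)+(\bar\rho+\sigma)D(y,x^k)+\sigma\eta^2 .
\]
We have $h_k=A_k+\mu u_k-(1-2\sigma)b_k$ and $(1-2\sigma)(c-\sigma)\ge c-3\sigma=\bar\rho+\sigma$. So on $I_k=1$,
\[
\E_kQ[h_k]\le Q[F]-F(x^k)+\mu Q[u_k]+\sigma\eta^2 .
\]
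Lemma~\ref{lem:step} gives $\frac3\beta\E_k[1-Z_k]\ge-33\zeta\sigma\eta^2-33B\chi_k$, and $33\zeta\le1$. This proves \eqref{eq:round}.

\emph{Summation.} Unbiasedness of $u_k$ and the bound $Q[D(\cdot,z)]\le R$ give
\[
\E\big[I_kQ[u_k]\big]\le\E\big[I_{k-1}Q[u_k]\big]=\E\big[I_{k-1}Q[D(\cdot,z)]\big]\le\E\big[I_kQ[D(\cdot,z)]\big]+\delta R .
\]
By \eqref{eq:comparator} and $0\le G(z)\le R$, we also have $\E[I_k(F(z)-Q[\Phi])]\ge G(z)-9\delta R$. Multiply \eqref{eq:round} by $I_k$, which is determined once $\B_k$ is drawn, and take expectations:
\[
\E[I_kY_k]\ge\E\big[I_k(F(w^k)-F(z))\big]+G(z)-10\delta R-2\sigma\eta^2-33B\delta/n .
\]
Since $I_k$ is nonincreasing in $k$, the sum $\sum_kI_kY_k$ telescopes on every sample path and is at most $3\Lambda/\beta$. Also $33B\delta\le\Lambda/\beta$. Averaging over $k$ and setting $I=I_{\bar k}$, we obtain
\[
\E\big[I(F(z^+)-F(z))\big]\le-G(z)+\frac{4\Lambda}{\beta n}+2\sigma\eta^2+10\delta R\le-\sigma S(z)+4\sigma\eta^2 .\qedhere
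\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:outer}

\begin{proof}
Let $\mathcal I_j$ be the product of the indicators from Lemma~\ref{lem:epoch} over epochs $0,\dots,j-1$, with $\mathcal I_0=1$. Put $V_j=\E[\mathcal I_j(F(z^j)-\inf F)]\ge0$. Each epoch uses fresh samples, so \eqref{eq:epoch} applies conditionally on the past and gives
\[
V_{j+1}\le V_j-\sigma\E[\mathcal I_jS(z^j)]+4\sigma\eta^2 .
\]
We have $V_0\le\Delta$, $\Prob(\mathcal I_j=0)\le6\delta T$, and $S\le R$ everywhere. Hence
\[
\frac1T\sum_{j=0}^{T-1}\E S(z^j)\le\frac{\Delta}{\sigma T}+4\eta^2+6\delta TR\le6\eta^2\le\eps^2 .
\]
For the counts, $T=\cO(\Delta/\eps^2)$ and $\log(1/\delta)=\cO(\ell)$. Thus $\Lambda=\cO(d\ell)$ and $n=\cO(d\ell(L/\eps)^{p'})$. Each epoch makes at most $n$ model calls, and $m(e^{-\Lambda})+n\,m(\delta/n)=\cO(\nu n(\ell+\log d))$ kernel calls. Undoing the normalization $\lambda=1$ gives \eqref{eq:main}.
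\end{proof}

\section{Proof of Results in Section~\ref{sec:lazy}}\label{app:lazy}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
We verify \eqref{eq:epoch} for an epoch with anchor $z$. Write $D_\B=\tD(\cdot,\cdot;\B)$, and let $I$ indicate that $D_\B\ge(c-\sigma)D$ everywhere. Lemma~\ref{lem:tail} gives $\Prob(I=0)\le\delta$. Condition on a minibatch with $I=1$, and continue the sequence $y^k$ for all $k\ge0$, independently of $J$.

The function $\varphi_k=M_{y^k}(\cdot;\xi_k)+\rho\tD(\cdot,y^k;\xi_k)$ is convex. By \eqref{eq:three}, Assumption~\ref{as:unif} and $c-\sigma\ge3c/4$,
\begin{align*}
\varphi_k(\hz)+\frac1t\big(D_\B(\hz,y^k)-D_\B(\hz,y^{k+1})\big)
&\ge\varphi_k(y^{k+1})+\frac1tD_\B(y^{k+1},y^k)\\
&\ge\min_{s\ge0}\Big\{-L_*(y^k;\xi_k)s+\frac{3c}{4t}s^2\Big\}=-\frac{tL_*(y^k;\xi_k)^2}{3c}.
\end{align*}
Given the past, the mean of $\varphi_k(\hz)$ is at most $F(\hz)-F(y^k)+\bar\rho D(\hz,y^k)$. Also $\bar\rho D\le\mu D_\B$, since $\mu(c-\sigma)\ge c-2\sigma\ge\bar\rho$. With $d_k=\E[D_\B(\hz,y^k)\mid\B]$, the choice of $t$ gives
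\[
\E[F(y^k)\mid\B]-F(\hz)\le\Big(\frac1t+\mu\Big)(d_k-qd_{k+1})+3\sigma\eta^2 .
\]
All terms are finite by induction, because $F$ is bounded below. Multiply by $(1-q)q^k$ and sum over $k\ge0$. As $(1-q)(1/t+\mu)=\mu$, the right side telescopes:
\[
\E[F(y^J)\mid\B]\le F(\hz)+\mu D_\B(\hz,z)+3\sigma\eta^2 .
\]
Now $\E[ID_\B(\hz,z)]\le D(\hz,z)$ and $0\le F(z)-F(\hz)\le R$. Therefore
\[
\E\big[I(F(y^J)-F(z))\big]\le-G(z)+\delta R+3\sigma\eta^2\le-\sigma S(z)+4\sigma\eta^2 .
\]
This is \eqref{eq:epoch}, so the argument of Appendix~\ref{app:outer} shows that the output is an expected $\eps$-stationary point. The algorithm makes $T\,\E J=T/(t\mu)$ model calls in expectation and $Tm(\delta)$ kernel calls.
\end{proof}

\section{Proof of Results in Section~\ref{sec:lower}}\label{app:lower}

The parameters of the two algorithms play no role in this appendix, and some letters are reused.

\subsection{Proof of Lemma~\ref{lem:plane}}

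\begin{proof}
For $s\ge0$, let $a(s)$ be the positive solution of $a-\gamma^2/a=1-s$. Put $b=\sqrt{a^2+\gamma^2}$ and $\kappa=(a/b)^3\in(0,1)$. Differentiation gives
\[
a'=-a^2/b^2,\qquad (1/a)'=1/b^2,\qquad b'=-\kappa,\qquad |b''|=3a^4\gamma^2/b^7\le3/b .
\]
Also $a\le b\le b(0)\le2$ and $b\ge\gamma$. Define
\[
\omega_0(x)=\int_0^{\|x\|^2}\frac{ds}{a(s)},\qquad
f_\theta(x)=\frac12\int_0^{\|x\|^2}\frac{ds}{b(s)}+\log E(x),\qquad
E(x)=\|x-\theta\|^2+b(\|x\|^2).
\]
From now on $a,b,\kappa$ are evaluated at $s=\|x\|^2$. Then
\[
\|v\|_x^2=\frac{2\|v\|^2}a+\frac{4\ip xv^2}{b^2}\ge\|v\|^2,\qquad
\nabla f_\theta(x)=\frac xb+\frac{2(x-\theta-\kappa x)}E .
\]

For (i) and (ii), let $\|v\|_x=1$ and $w=2|\ip xv|/b\in[0,1]$. Then $2\|v\|^2\le b(1-w^2)$, and
\[
|\nabla^3\omega_0(x)[v,v,v]|=\Big|\frac{12\|v\|^2\ip xv}{b^2}+\frac{16\kappa\ip xv^3}{b^3}\Big|\le3w(1-w^2)+2w^3\le2 .
\]
The integral term of $f_\theta$ has first and second derivatives $\ip xv/b$ and $\|v\|^2/b+2\kappa\ip xv^2/b^2$ along $v$. Both are at most $1/2$ in absolute value. The derivatives of $E$ along $v$ satisfy
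\[
|E'|\le\sqrt{2b}\,\|x-\theta\|+b\le2E,\qquad
|E''|=\big|2(1-\kappa)\|v\|^2+4b''\ip xv^2\big|\le4b\le4E .
\]
So the first two derivatives of $\log E$ are bounded by $2$ and $8$, which proves (ii). Part (iii) follows from $f_\theta(0)\le\log3$ and $f_\theta\ge\log\gamma$.

For (iv), suppose first that $a\ge10\gamma$. Then $b/a\le1.01$, and both $\kappa$ and $h:=(1-s)/b$ lie in $[0.98,1]$. Take $v=\theta-x$ and $y=\|v\|^2/b$. We have $2\ip xv=b(h-y)$ and $E=b(1+y)$, so
\[
\ip{\nabla f_\theta(x)}v=\frac{h-y}2-\frac{\kappa h+(2-\kappa)y}{1+y}\le\frac{1-y}2-\kappa h\le-\frac{1+y}4 .
\]
Since $\|v\|_x^2=2yb/a+(h-y)^2\le(1+y)^2$, we get $\|\nabla f_\theta(x)\|_x^*\ge1/4$.

Suppose next that $a<10\gamma$. Then $b\le11\gamma$, and $s=1-a+\gamma^2/a$ is at least both $1/2$ and $\gamma^2/a$. Hence $\|x\|_x^2=2s/a+4s^2/b^2\le6s^2/\gamma^2$. If $\|x-\theta\|\ge20\sqrt\gamma$, then
\[
\ip{\nabla f_\theta(x)}x\ge\frac sb-\frac{2\sqrt s}{\|x-\theta\|}-\frac{2s}{\|x-\theta\|^2}
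\ge\frac s\gamma\Big(\frac1{11}-\frac{\sqrt{2\gamma}}{10}-\frac1{200}\Big)\ge\frac s{20\gamma}.
\]
Thus $\|\nabla f_\theta(x)\|_x^*\ge1/(20\sqrt6)\ge1/50$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $D_0$ and $\uD_0$ be the distances associated with $\omega_0$. We use two standard consequences of self-concordance \citep[Section 4.1]{nesterov}. First, $\|y-x\|_x\le1/2$ implies
\begin{equation}\label{eq:dikin}
\tfrac14\nabla^2\omega_0(x)\preceq\nabla^2\omega_0(y)\preceq4\nabla^2\omega_0(x).
\end{equation}
Second, for $x\ne y$ the function $\psi(t)=1/\|y-x\|_{x+t(y-x)}$ is $1$-Lipschitz.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Define the local model $\ell_{x,g}(y)=\chi(\|y-x\|_x)\ip g{y-x}$, which is linear in $g$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ such that, for all $x,y,\theta$ and all $g$ with $\|g\|_x^*\le5$, the function $\ell_{x,g}+C_0\omega_0$ is convex and
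\[
|\ell_{x,g}(y)|\le C_0\sqrt{\uD_0(x,y)},\qquad
f_\theta(x)+\ell_{x,\nabla f_\theta(x)}(y)\le f_\theta(y)+C_0\uD_0(x,y).
\]
\end{lemma}

\begin{proof}
In coordinates where $\nabla^2\omega_0(x)$ is the identity, the Hessian of $\ell_{x,g}$ is bounded by an absolute constant. It vanishes outside $\{\|y-x\|_x\le1/2\}$, so convexity follows from \eqref{eq:dikin}.

Let $\varrho=\|y-x\|_x>0$. We have $D_0(y,x)=\int_0^1(1-t)\psi^{-2}dt$ and $D_0(x,y)=\int_0^1t\psi^{-2}dt$. Since $\psi\le1/\varrho+1$ on $[0,1]$,
\begin{equation}\label{eq:Dlow}
\uD_0(x,y)\ge\min\{\varrho,1\}^2/8 .
\end{equation}
As $|\ell_{x,g}(y)|\le5\min\{\varrho,1\}$, the first inequality follows.

If $\varrho\le1/4$, the second inequality follows from Taylor's theorem, Lemma~\ref{lem:plane}(ii), \eqref{eq:dikin} and \eqref{eq:Dlow}. If $\varrho>1/4$, then $\uD_0\ge1/128$ and the local model is bounded by $5$. It then suffices to show that
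\[
|f_\theta(x)-f_\theta(y)|\le3\int_0^1\frac{dt}{\psi(t)}\le3\big(1+3\uD_0(x,y)\big).
\]
The first bound is Lemma~\ref{lem:plane}(ii). For the second, on the set where $1-t\le\psi(1)/2$ we have $\psi\ge\psi(1)/2$, so this set contributes at most $1$ to the integral. Elsewhere $\psi\le3(1-t)$, so $1/\psi\le3(1-t)\psi^{-2}$ and the contribution is at most $3D_0(y,x)$. The integral is symmetric in $x$ and $y$, which gives the minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Set
\[
C_1=\frac{C_0}{\min\{\tau,\rho(1-c)\}},\qquad \varrho_0=\frac1{200(9+C_1)},\qquad
A=\frac{16\eps^2}{C_1\varrho_0^2},\qquad k=\Big\lfloor\frac\Delta{13A}\Big\rfloor .
\]
For small $c_0$ we have $k\ge1$, so $k=\Omega(\Delta/\eps^2)$. Let $J=4\cdot8^k$ and $\gamma=(10J)^{-2}$. Let $\Theta$ consist of $J$ equally spaced points on the unit circle. The open discs of radius $20\sqrt\gamma=2/J$ around these points are disjoint.

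Let $1\le N\le d/2$ be an integer and let $\alpha\in(0,1]$; both are chosen at the end. For $\theta_1,\dots,\theta_N\in\Theta$ and $x=(x_1,\dots,x_N)\in(\R^2)^N$, put
\[
F(x)=\frac AN\sum_{i=1}^Nf_{\theta_i}(x_i),\qquad \omega(x)=\frac{C_1A}N\sum_{i=1}^N\omega_0(x_i),\qquad x^0=0,\qquad r=0 .
\]
The initial gap is at most $A\log(300J^2)\le13Ak\le\Delta$.

A sample $\xi$ consists of an index $\iota$ and three independent uniform variables used for rounding. The index equals each $i\in\{1,\dots,N\}$ with probability $\alpha/N$, and equals $0$ otherwise. When $\iota=i\ne0$, let $H=\nabla^2\omega_0(x_i)$. Round each coordinate of $H^{-1/2}\nabla f_{\theta_i}(x_i)\in[-3,3]^2$ without bias to $\pm3$, and multiply by $H^{1/2}$ to obtain $\tilde g$. Then $\|\tilde g\|_{x_i}^*\le5$. Round $f_{\theta_i}(x_i)$ without bias to $\tilde v=\pm(1+\max_{\theta\in\Theta}|f_\theta(x_i)|)$. The oracle is
\[
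\tF_x(y;\xi)=\one_{\iota\ne0}\frac A\alpha\big(\tilde v+\ell_{x_\iota,\tilde g}(y_\iota)\big),\qquad
\tom(y;\xi)=c\,\omega(y)+\one_{\iota\ne0}\frac{(1-c)C_1A}\alpha\,\omega_0(y_\iota).
\]
If $d>2N$, we add half the squared norm of the remaining coordinates to $\omega$ and to every $\tom$. A dilation of the variables makes all kernels $1$-strongly convex. Neither change affects $S$ or the other conditions.

Clearly $\E\tom=\omega$ and $\tD\ge cD$. Lemma~\ref{lem:local} and the choice of $C_1$ give the rest of Assumption~\ref{as:basic}, where we use $\frac{C_1A}N\sum_i\uD_0(x_i,y_i)\le\uD(x,y)$. Define the constant $C_2$ by $C_2\eps=C_0\sqrt{A/((1-c)C_1)}$. The same lemma shows that the inequality for $M_x$ in \eqref{eq:samplewise} holds with the $\tL$ below, and it also bounds $L_*$:
\begin{equation}\label{eq:Ls}
\tL=C_2\eps\,\alpha^{-1/2}\one_{\iota\ne0},\qquad L_*\le C_2\eps\sqrt N\,\alpha^{-1}\one_{\iota\ne0}.
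\end{equation}

\emph{Stationarity requires locating the $\theta_i$.} The proximal problem separates, and $\hat x_i$ minimizes $f_{\theta_i}+C_1D_0(\cdot,x_i)$. This function has gradient $0$ at $\hat x_i$ and gradient $\nabla f_{\theta_i}(x_i)$ at $x_i$. Let $\varrho=\|\hat x_i-x_i\|_{x_i}$. If $\varrho\le1/2$, then Lemma~\ref{lem:plane}(ii) and \eqref{eq:dikin} give $\|\nabla f_{\theta_i}(x_i)\|_{x_i}^*\le4(9+C_1)\varrho$. By Lemma~\ref{lem:plane}(iv), $\|x_i-\theta_i\|\ge2/J$ therefore implies $\varrho\ge\varrho_0$. With \eqref{eq:Dlow} and $C_1A\varrho_0^2/4=4\eps^2$, we obtain
\begin{equation}\label{eq:Slow}
S(x)\ge\frac{4\eps^2}N\,\#\{i:\|x_i-\theta_i\|\ge2/J\}.
\end{equation}

\emph{Counting.} Draw the $\theta_i$ independently and uniformly from $\Theta$, and suppose that $\mathcal N\le kN/(4\alpha)$. Let $n_i$ be the number of model calls with $\iota=i$. Each call is decided before its sample is drawn, so $\E n_i\le\alpha\mathcal N/N\le k/4$. Hence $\Prob(n_i>k)\le1/4$.

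Fix the random seed of the algorithm, all samples, and all $\theta_j$ with $j\ne i$. The run then depends on $\theta_i$ only through the three signs returned by each model call with $\iota=i$. The runs that stop with $n_i\le k$ are leaves of depth at most $k$ in an $8$-ary tree, so they produce at most $8^k$ outputs. The $i$-th block of each output lies in at most one of the $J$ discs. The output $x$ therefore satisfies
\[
\Prob\big(\|x_i-\theta_i\|<2/J\big)\le\frac14+\frac{8^k}J=\frac12 .
\]
By \eqref{eq:Slow}, $\E S(x)\ge2\eps^2$, and the algorithm fails on some instance. We conclude that $\mathcal N>kN/(4\alpha)$ whenever these instances belong to the class considered.

\emph{Choice of $N$ and $\alpha$.} For (a), take $N=\lfloor d/2\rfloor$ and $\alpha=(C_2\eps/L)^{p'}$, which is at most $1$ for small $c_0$. With $1/q=1/p-1/2$, \eqref{eq:Ls} gives $\|\tL\|_{L^q}=C_2\eps\alpha^{-1/p'}=L$. So Assumption~\ref{as:lip} holds by Remark~\ref{rem:holder}. For (b), take $N=1$ and $\alpha=(C_2\eps/L)^2$, so that $\E L_*^2\le L^2$. For (c), $\E\tL^2=C_2^2\eps^2\le L^2$ for every $\alpha$, and we let $\alpha\to0$.
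\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
Let $a=2\eps$. Choose a smooth nondecreasing $\phi$ with $\phi(x+8a)=\phi(x)+8a^2$ and with $\phi'$ supported in $[a,2a]+8a\mathbb Z$. Let $\psi$ be a continuously differentiable, piecewise quadratic function with $\psi''=1$ on $(0,3a)+8a\mathbb Z$ and $\psi''=0$ on the intervals in between. If $[x,y]$ meets the support of $\phi'$, then $\psi''=1$ on at least one eighth of $[x,y]$. Both Bregman distances of $\psi$ between $x$ and $y$ are then at least $(x-y)^2/128$. Hence, for some finite $C$ and all $x,y$,
\[
|\phi(x)-\phi(y)|\le C\sqrt{\min\{D_\psi(x,y),D_\psi(y,x)\}} .
\]

Let $\xi$ be Bernoulli with mean $\alpha$, let $\theta\in[0,8a)$, and set
\[
\tF_x(y;\xi)=-ay+\frac\xi\alpha\phi(y-\theta),\qquad \tom(y;\xi)=\frac{y^2}2+\xi H\psi(y-\theta).
\]
The objective $F(y)=-ay+\phi(y-\theta)$ is $8a$-periodic and $F'\ge-a$, so its gap is at most $8a^2\le\Delta$. For $H$ large enough in terms of $\alpha$, Assumption~\ref{as:basic} holds, and \eqref{eq:samplewise} holds with the constant $2a\le L$. If $x-\theta\in(3a,7a)+8a\mathbb Z$, then the optimality condition gives $\hat x=x+a$, and $S(x)=a^2$.

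Take $\theta$ uniform, and let the algorithm make at most $n$ calls. With probability at least $1-n\alpha$ all its samples are zero, and on that event its output is independent of $\theta$. Thus $\E S\ge(1-n\alpha)a^2/2>\eps^2$ once $\alpha<1/(2n)$.
\end{proof}

\end{document}
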